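# Conditional mode regression: a staircase of minimax rates for modes of uncertain flatness

Claude

*Autonomous unpublished manuscript*

**Abstract:** A scalar response is observed with a covariate in a semi-metric space. At a fixed covariate value, the conditional density is $s$-Hölder, its first $j-1$ derivatives vanish at the mode ($j$ even, $j\le s$), and it falls from the mode at least like a power $m\ge j$ of the distance. We find the order of the minimax $L^p$ risk for the mode, for all such $(j,m,s)$ and every positive small ball function. We assume Hölder dependence on the covariate, fast enough polynomial $\alpha$-mixing, a bound on pairwise clustering and, for the lower bounds, class constants that are not too restrictive. For $m<\min(2j,s)$ the exponent of the rate is a step function of $m$. From that threshold on, the vanishing derivatives do not improve the rate. An estimator that uses neither $j$ nor $m$ attains all these rates up to a logarithmic factor, which in general cannot be removed.

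## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be stationary observations in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Fix $x\in\mathcal F$. Write $f=f^x$ for the conditional density of $Y$ given $X=x$, and $\theta$ for its maximizer on $S=[-1,1]$. The usual estimate of $f$ is

$$\widehat f(y)=\frac{\sum_{i=1}^n K(d(x,X_i)/h_K)\,H((y-Y_i)/h_H)}{h_H\sum_{i=1}^nK(d(x,X_i)/h_K)}\qquad(0/0=0).$$

For an integer $j\ge2$ and $\lambda\in\{0,1\}$, consider any measurable choice of

$$\widehat\theta_\lambda\in\arg\max_{y\in S}\Big\{\widehat f(y)-\lambda\sum_{l=1}^{j-1}h_H^{\,l}\,|\widehat f^{(l)}(y)|\Big\}.\tag{1}$$

Thus $\widehat\theta_0$ is the ordinary kernel mode, while $\widehat\theta_1$ favours points where $\widehat f$ is flat.

Dabo-Niang and Laksaci (2008) study $\widehat\theta_0$ under $\alpha$-mixing. With $\phi(h)=P(d(x,X)<h)$ and Hölder exponents $b_1,b_2$, they state the $L^p$ bound

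$$O\big(h_K^{b_1/j}+h_H^{b_2/j}+(n\phi(h_K))^{-1/(2j)}\big).\tag{2}$$

They attribute the exponent $1/j$ to their hypothesis (H5), that $f^{(l)}(\theta)=0$ for $1\le l<j$. This hypothesis says that the mode is *at least* as flat as a power $j$. Their proof uses the opposite property, that it is *at most* that flat. We separate the two properties and consider $s$-smooth densities with

$$c\,|y-\theta|^m\le f(\theta)-f(y)\le C\,|y-\theta|^j,\qquad m\ge j.\tag{3}$$

Our aim is the best possible rate as a function of $j$, $m$ and $s$.

For functional covariates, rates obtained as a $j$-th root of the uniform error of $\widehat f$ go back to Ferraty, Laksaci and Vieu (2005, 2006). Lower bounds in terms of $\phi$ were given by Mas (2012) for regression and by Chagny and Roche (2014) for the conditional distribution function.

More is known without a covariate. For a nondegenerate mode the minimax rate is $n^{-(s-1)/(2s+1)}$ (Has'minskii 1979, Tsybakov 1990), and Klemelä (2005) treats unknown $s$. Under (3) with $m=j$ and no smoothness, it is $n^{-1/(2j+1)}$ (Donoho and Liu 1991 for $j=2$; Arias-Castro, Qiao and Zheng 2022 in general). For a smooth mode of exact order $j$, the work of Vieu (1996) and of Mokkadem and Pelletier (2003) gives the kernel mode the rate $n^{-(s-1)/((j-1)(2s+1))}$, up to logarithms. See also Chacón (2020) and Yamasaki and Tanaka (2023). These are the closest results that we know, and they do not determine the minimax rate for $j<m$.

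We show that this rate is a power $\gamma$ of the bandwidth suited to estimating $f$. If $M$ is the largest even integer not exceeding $m$, then

$$\gamma=\gamma(j,m)=\begin{cases}1+\dfrac{s-M}{2(M-j)+1},& m<\min(2j,s),\\[2mm] \dfrac{s-1}{m-1},&\min(2j,s)\le m\le s,\\[2mm] \dfrac sm,& m>s.\end{cases}\tag{4}$$

The first line is a staircase in $m$. Its first step, $M=j$, has an elementary explanation: $\theta$ is then a simple zero of $f^{(j-1)}$. This is in the spirit of Kahan's (1972) observation that a multiple root is well conditioned when its multiplicity is known.

Our main contribution is the rest of the diagram, where the order of the mode varies within the class. The later steps and the threshold $2j$ come from a two-point Hermite interpolation problem whose extremal polynomials turn out to be nonnegative. In particular, taking an $m$-th root of the uniform error, which gives the exponent $s/m$, is sharp only for $m\ge s$.

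Section 2 defines the model and Section 3 gives the theorems. Section 4 applies them to the usual small ball functions and returns to (2). The lemmas are proved in Section 5.

## 2. Notation and Assumptions

The strong mixing coefficient $\alpha(v)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $k\ge1$, $A\in\sigma(Z_i,i\le k)$ and $B\in\sigma(Z_i,i\ge k+v)$. For bounded $U,V$ measurable with respect to these two fields, Ibragimov's (1962) inequality states that

$$|\mathrm{Cov}(U,V)|\le4\alpha(v)\|U\|_\infty\|V\|_\infty.\tag{5}$$

Fix an even integer $j\ge2$, real numbers $s\ge j$, $m\ge j$, $p\ge1$, and $b,\kappa\in(0,1]$. Fix also $L,c_0>0$ and

$$a>(2\lceil p\rceil-1)(1+1/\kappa).\tag{6}$$

Let $\ell$ be the largest integer strictly below $s$, and put

$$\|g\|_s=\max_{0\le l\le\ell}\|g^{(l)}\|_\infty+\sup_{y\ne z}\frac{|g^{(\ell)}(y)-g^{(\ell)}(z)|}{|y-z|^{s-\ell}}.$$

The law $\mu$ of $X$ is fixed, $d(x,\cdot)$ is measurable, and $B(x,h)$ is the open ball. We set $q(w)=w\,\phi(w^{s/b})$. The class $\mathcal P(j,m)$ consists of the strictly stationary sequences with $X_i\sim\mu$ and conditional densities $f^{x'}$ such that:

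(A1) $\phi(h)=\mu(B(x,h))>0$ for all $h>0$.

(A2) $\alpha(v)\le Lv^{-a}$ for all $v\ge1$.

(A3) For $i\ne i'$, $0<w\le1$ and $A=B(x,w^{s/b})\times[y-w,y+w]$ with $y\in\mathbb R$,
$$P(Z_i\in A,\ Z_{i'}\in A)\le L\,q(w)^{1+\kappa}.$$

(A4) $\|f^{x'}-f\|_\infty\le L\,d(x,x')^b$ for all $x'\in\mathcal F$.

(A5) $\|f\|_s\le L$, $|\theta|\le1/2$, and $f^{(l)}(\theta)=0$ for $1\le l<j$.

(A6) $f(\theta)-f(y)\ge c_0|y-\theta|^m$ for all $y\in S$.

No regularity of $\phi$ is needed. Taking $\mathcal F=\{x\}$ gives the estimation of the mode of a density. Conditions (A2) and (A3) limit the dependence, and we have not tried to optimize (6). Conditions (A5) and (A6) express (3). Even values of $j$ are the natural ones, because the first nonzero derivative at an interior maximum has even order. For $j=2$ the vanishing condition is automatic.

In (1) we take $K=\mathbb 1_{[0,1)}$. The kernel $H$ is $C^\infty$ and supported in $[-1,1]$, with $\int H=1$ and $\int u^lH(u)\,du=0$ for $1\le l\le\ell$. The bandwidths are $h_H=w$ and $h_K=w^{s/b}$. For $0<w\le1$ put $\Delta_n(w)=nq(w)w^{2s}$, and define

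$$w_n=\inf\{w:\Delta_n(w)\ge1\},\qquad \bar w_n=\inf\{w:\Delta_n(w)\ge\log(1/w)\}.$$

Both sequences are positive and tend to zero. We shall often use that $\Delta_n(w)/w^{2s+1}$ is nondecreasing. It gives, for large $n$,

$$w_n\le\bar w_n\le Cw_n(\log n)^{1/(2s+1)}.$$

The letters $c,C$ denote positive constants that do not depend on $n$, on $w$ or on the member of the class.

## 3. Main results

For an estimator $T_n$, let $R_n(T_n;j,m)=\sup_{\mathcal P(j,m)}(E|T_n-\theta|^p)^{1/p}$.

**Theorem 1** *Assume (6), and let $L$ be large enough and $c_0$ small enough in terms of $(j,m,s)$. With $\gamma$ given by (4), as $n\to\infty$,*

$$\inf_{T_n}R_n(T_n;j,m)\asymp\begin{cases}w_n^{\gamma},&m\le s,\\ \bar w_n^{\gamma},&m>s.\end{cases}$$

*The lower bound already holds for $p=1$ and independent observations with $C^\infty$ conditional densities. With $w=2w_n$, the rate is attained by $\widehat\theta_1$ if $m<\min(2j,s)$, and by $\widehat\theta_0$ if $\min(2j,s)\le m\le s$.*

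**Proof.** We use Lemmas 1–3, stated after this proof.

*Upper bound.* The case $m>s$ follows from Theorem 2(i) below. Let $m\le s$ and $w=2w_n$, so that $\Delta_n(w)\ge1$. Put

$$g(y)=\frac1{nq(w)}\sum_{i=1}^n\mathbb 1_{B(x,w^{s/b})}(X_i)\,H\Big(\frac{y-Y_i}w\Big),\qquad e=g-f.\tag{7}$$

Either $\widehat f$ is a positive multiple of $g$, or both vanish identically. We may therefore replace $\widehat f$ by $g$ in (1). Let

$$\Xi=1+\max_{0\le l\le\ell}\ \sup_{y\in S}\frac{w^{l-s}|e^{(l)}(y)|}{1+|y-\theta|/w}.$$

Lemma 2, applied to the intervals $[\theta+iw,\theta+(i+1)w]$, $i\in\mathbb Z$, gives $E\,\Xi^{2\lceil p\rceil}\le C\sum_{i\ge1}i^{-2\lceil p\rceil}\le C$.

Write $t=\widehat\theta_\lambda-\theta$ and $u=|t|/w$. Compare the criterion at $\widehat\theta_\lambda$ and at $\theta$. By (A5),

$$f(\theta)-f(\widehat\theta_\lambda)+\lambda\sum_{l=1}^{j-1}w^l|f^{(l)}(\widehat\theta_\lambda)|\le j\,w^s\,\Xi\,(2+u).\tag{8}$$

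The left side is at least $c_0w^mu^m\ge c_0w^su^m$. Since $m\ge2$, this forces $u\le C\Xi$. Hence the right side of (8) is at most $C\Xi^2w^s$.

If $\lambda=1$ and $m<\min(2j,s)$, Lemma 1 now gives $|t|\le C\Xi^2w^\gamma$. If $\lambda=0$, the mean value theorem gives

$$c_0|t|^m\le e(\widehat\theta_0)-e(\theta)\le C\Xi^2w^{s-1}|t|,$$

so $|t|\le C\Xi^2w^{(s-1)/(m-1)}$. In both cases we conclude by taking $L^p$ norms.

*Lower bound for $m\le s$.* Take the models of Lemma 3(i), with modes $\theta_0,\theta_1$, and let $A=\{|T_n-\theta_0|\ge w^\gamma/2\}$. By Cauchy–Schwarz, $P_1(A)^2\le e^{C\Delta_n(w)}P_0(A)$. According to whether $P_1(A)\le1/2$ or not,

$$E_1|T_n-\theta_1|\ge w^\gamma/4\qquad\text{or}\qquad E_0|T_n-\theta_0|\ge e^{-C\Delta_n(w)}w^\gamma/8.\tag{9}$$

Choose $w=w_n/2$, for which $\Delta_n(w)<1$.

*Lower bound for $m>s$.* Take $w=\beta\bar w_n$ with a constant $\beta\le1/2$. Then

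$$\Delta_n(w)\le(2\beta)^{2s+1}\Delta_n(\bar w_n/2)\le2\beta\log(1/w).\tag{10}$$

For small $\beta$, the bound in Lemma 3(ii) tends to $1$. Both mixtures therefore approach $P_0$ in total variation. Hence, under one of them, $T_n$ fails to have the sign of $\theta$ with probability at least $1/2-o(1)$. On that event the error is at least $w^\gamma$. ∎

**Lemma 1** *Let $m<\min(2j,s)$ and let $f$ satisfy (A5) and (A6). Suppose that $y\in S$, $0<w\le1$ and $\Lambda\ge1$ satisfy*

$$f(\theta)-f(y)\le\Lambda w^s,\qquad|f^{(l)}(y)|\le\Lambda w^{s-l}\quad(1\le l<j).$$

*Then $|y-\theta|\le C\Lambda w^\gamma$.*

**Lemma 2** *Assume (A1)–(A4), (6) and $\|f\|_s\le L$. Let $0<w\le1$ and $\Delta_n(w)\ge1$. For every interval $I$ of length $w$, the variable*

$$\xi(I)=\max_{0\le l\le\ell}\ \sup_{y\in I}w^{l-s}|g^{(l)}(y)-f^{(l)}(y)|$$

*has $L^{2\lceil p\rceil}$ norm at most $C_*$, a constant that does not depend on $j$, $m$ or $c_0$.*

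**Lemma 3** *Let $L$ be large and $c_0$ small in terms of $(j,m,s)$. For every small enough $w$ there are i.i.d. models with $C^\infty$ conditional densities as follows. Likelihood ratios refer to $n$ observations.*

*(i) If $m\le s$, there are $P_0,P_1\in\mathcal P(j,m)$ with modes at least $w^\gamma$ apart and $E_0(dP_1/dP_0)^2\le e^{C\Delta_n(w)}$. If $j=2$ and $m$ is even with $4\le m<s$, one can take $P_0\in\mathcal P(m,m)$.*

*(ii) If $m>s$, there are a law $P_0$ and two finite families in $\mathcal P(j,m)$, one with all modes $\ge w^\gamma$ and one with all modes $\le-w^\gamma$. The uniform mixture $\bar P$ of either family satisfies*

$$E_0(d\bar P/dP_0)^2\le Cw^{1-s/m}e^{C\Delta_n(w)}+e^{Cw\Delta_n(w)}.$$

When $j$ and $m$ are unknown, we select the flattest point that could be the mode. Let $w=A_0\bar w_n$, where $(A_0/2)^{2s+1}=8(ps+1)$. Let $N$ be the smallest odd integer above $(ps+1)\log_2(1/w)$. Take $N$ blocks of $n'=\lfloor n/(2N)\rfloor$ consecutive observations, separated by gaps of length $n'$.

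Compute (7) on each block, with $n'$ in place of $n$. For $0\le l\le\ell$, let $g_l(y)$ be the median of the $N$ resulting $l$-th derivatives. Put $\tau=4C_*$, and let $S_0$ be the set of $y\in S$ such that

$$g_0(y)\ge g_0(z)-2\tau w^s\quad\text{and}\quad\int_z^yg_1\ge-\tau w^{s-1}|y-z|\qquad\text{for all }z\in S.$$

For $1\le l\le\ell$, let $S_l=\{y\in S_{l-1}:|g_l(y)|\le\tau w^{s-l}\}$. These sets are compact. Define $\widetilde\theta$ as the smallest point of the last nonempty one, and as $0$ if all are empty. This estimator uses $s,b,p,\phi,L,a,\kappa$, but not $j$, $m$ or $c_0$.

**Theorem 2** *Assume (6).*

*(i) For every even $j\in[2,s]$, every $m\ge j$ and all $L,c_0>0$, we have $R_n(\widetilde\theta;j,m)=O(\bar w_n^{\gamma(j,m)})$.*

*(ii) Let $m$ be even with $4\le m<s$, and let $L$ be large and $c_0$ small in terms of $(m,s)$. Suppose that $R_n(T_n;m,m)=O(\bar w_n^{\gamma'})$ for some $\gamma'>\gamma(2,m)$. Then $R_n(T_n;2,m)\ge c\,\bar w_n^{\gamma(2,m)}$ for large $n$.*

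In (ii) we have $\gamma(m,m)>\gamma(2,m)$. So if $\bar w_n/w_n\to\infty$, no estimator attains the minimax rate on both classes.

**Proof.** (i) On the event of Lemma 4 below, $\theta\in S_{j-1}$, and hence $\widetilde\theta\in S_{j-1}$. Taking $z=\theta$ in the definition of $S_0$, we obtain

$$f(\theta)-f(\widetilde\theta)\le\min\big(4\tau w^s,\ 2\tau w^{s-1}|\widetilde\theta-\theta|\big),\qquad|f^{(l)}(\widetilde\theta)|\le2\tau w^{s-l}\quad(1\le l<j).$$

By (A6), $|\widetilde\theta-\theta|\le C\min(w^{s/m},w^{(s-1)/(m-1)})$. Lemma 1 covers the first line of (4). Off that event the error is at most $2$, which contributes $O(w^s)=O(w^\gamma)$ to the risk.

(ii) Use (9) with $\gamma=\gamma(2,m)$, $P_0\in\mathcal P(m,m)$ and $w=\beta\bar w_n$. By (10), its second alternative gives $R_n(T_n;m,m)\ge w^{\gamma+2C\beta}/8$. Choose $\beta$ with $\gamma+2C\beta<\gamma'$. That alternative then fails for large $n$, so the first one holds. ∎

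**Lemma 4** *Assume (A1)–(A4), (6) and $\|f\|_s\le L$. For large $n$, with probability at least $1-Cw^{ps}$,*

$$\sup_{y\in S}|g_l(y)-f^{(l)}(y)|\le\tau w^{s-l}\qquad(0\le l\le\ell).$$

## 4. Application

For $j=6$ and $s=20$, the exponent (4) is as follows.

| $m$ | $[6,8)$ | $[8,10)$ | $[10,12)$ | $[12,20]$ | $(20,\infty)$ |
|---|---|---|---|---|---|
| $\gamma$ | $15$ | $17/5$ | $19/9$ | $19/(m-1)$ | $20/m$ |

In general, for $j\ge4$, we have $\gamma(j,m)>\gamma(2,m)$ exactly when $m<\min(2j,s)$ and $m\ne2j-2$. These are the cases in which the vanishing derivatives help.

**Polynomial small balls.** Let $\phi(h)\asymp h^\nu$ as $h\to0$, and put $D=2+\nu/b$. The minimax risk has order $n^{-\gamma/(1+sD)}$ for $m\le s$, and $(\log n/n)^{\gamma/(1+sD)}$ for $m>s$.

The last term of (2) does not involve $h_H$, so optimizing (2) with $b_1=b$ gives $n^{-1/(jD)}$. Since $\gamma(j,j)=s-j+1$, Theorem 1 shows that this order is attainable uniformly on $\mathcal P(j,j)$ if and only if

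$$s\ge j+\frac1{(j-1)D}.$$

Above this value it can be improved by a power of $n$. With only the $j$ derivatives assumed for (2), no estimator attains it uniformly.

There is no formal conflict with Dabo-Niang and Laksaci (2008), because no kernel satisfies their hypothesis (H7). It requires $\int H=1$ and that $|H(t)-H(u)|$ be bounded by an integrable function of $|t-u|$. The constant $H(t)=(H(t)-H(u))+H(u)$ would then be integrable in $u$, which forces $H=0$.

**Exponential small balls.** Let $\log(1/\phi(h))\asymp h^{-\nu}$. Brownian motion in the uniform norm, at $x=0$, is an example with $\nu=2$. Then $w_n\asymp\bar w_n\asymp(\log n)^{-b/(s\nu)}$, and the minimax risk has order $(\log n)^{-b\gamma/(s\nu)}$. Here $\widetilde\theta$ attains the minimax rate on all the classes at once.

**Time series of curves.** For prediction one takes $Y_i=G(X_{i+1})$, so it is useful to check (A3) from the curves alone. Suppose that $\phi(h)\le Ch^\nu$ and that

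$$P\big(X_i,X_{i'}\in B(x,h)\big)\le C\phi(h)^{1+\kappa_0}\qquad(i\ne i').$$

Then (A3) holds for large $L$ whenever $(\kappa_0-\kappa)\nu s/b\ge1+\kappa$. Under the remaining assumptions, our upper bounds apply to such series at a fixed curve $x$. The lower bounds use independent pairs and are not asserted for this subclass.

## 5. Appendix

**Proof of Lemma 1.** Put $F(t)=f(\theta)-f(\theta+t)$ and $k=2j-M-1$. Since $j\le M\le2j-2$ and $M<s$, the integer $k$ is odd and

$$1\le k\le j-1,\qquad M-k=2(j-k)-1,\qquad\gamma=\frac{s-k}{M-k}.\tag{11}$$

Let $T$ be the Taylor polynomial of $F$ at $0$ of degree $M$. It lies in $V=\mathrm{span}(t^j,\dots,t^M)$. Let $|T|$ be the largest absolute value of its coefficients.

We first show that $|T|\ge c$. Let $\sigma=\min(s,M+2)$, so that $\sigma>m$. In $F(t)+F(-t)$ the Taylor term of order $M+1$, if there is one, cancels. Hence, for $0<t\le1/2$,

$$2c_0t^m\le F(t)+F(-t)\le C|T|+Ct^\sigma.$$

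Fixing $t$ with $Ct^\sigma\le c_0t^m$ proves the claim.

Next, $P\mapsto\max_{k\le l<j}|P^{(l)}(1)|$ is a norm on $V$. Indeed, if it vanishes, then $P^{(k)}$ has zeros of multiplicity at least $j-k$ at both $0$ and $1$. Its degree is at most $2(j-k)-1$, so $P^{(k)}=0$. As $P\in V$, this gives $P=0$.

Apply the equivalence of norms on $V$ to $P(u)=T(tu)$, where $0<|t|\le1$. This yields

$$\max_{k\le l<j}|t|^l|T^{(l)}(t)|\ge c|t|^M.$$

Moreover $|t|^l|F^{(l)}(t)-T^{(l)}(t)|\le C|t|^{\min(s,M+1)}$. So there is a constant $t_0>0$ with the following property. For every $0<|t|\le t_0$, some $l\in\{k,\dots,j-1\}$ satisfies $|F^{(l)}(t)|\ge c|t|^{M-l}$.

Now take $t=y-\theta$. If $0<|t|\le t_0$, we get

$$|t|\le C\Lambda w^{(s-l)/(M-l)}\le C\Lambda w^\gamma,$$

because $M-l\ge1$ and the exponent increases with $l$. If $|t|>t_0$, then $c_0t_0^m\le\Lambda w^s$, so $|t|\le2\le C\Lambda w^s\le C\Lambda w^\gamma$. ∎

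**Proof of Lemma 2.** Write $q=q(w)$ and $H_w=w^{-1}H(\cdot/w)$. Let $\bar f$ be the $\mu$-average of $f^{x'}$ over $B(x,w^{s/b})$. Then $Eg=H_w*\bar f$ and $\|\bar f-f\|_\infty\le Lw^s$. The moment conditions on $H$ give, uniformly for $l\le\ell$,

$$Eg^{(l)}-f^{(l)}=H_w^{(l)}*(\bar f-f)+(H_w*f^{(l)}-f^{(l)})=O(w^{s-l}).$$

For the random part we use the largest gap argument of Doukhan and Louhichi (1999). Fix $y$ and $l\le\ell+1$, and write

$$w^l\big(g^{(l)}(y)-Eg^{(l)}(y)\big)=(nq)^{-1}\sum_{i=1}^nU_i.$$

Each $U_i$ is a centred function of $Z_i$. With $A$ as in (A3), we have $P(Z_i\in A)\le Cq$ and $|U_i|\le C(\mathbb 1_A(Z_i)+q)\le C$.

For $r\le2\lceil p\rceil$, let $\Sigma_r=\sum_{i_1\le\dots\le i_r}|EU_{i_1}\cdots U_{i_r}|$, so that $\Sigma_1=0$. For $r\ge2$, split each product at the first largest gap $v=i_{u+1}-i_u$. If $v=0$, the covariance of the two factors is at most $Cq$ in absolute value. If $v\ge1$, then (A3) and (5) bound it by

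$$C\min(q^{1+\kappa},v^{-a})\le Cq\,v^{-a\kappa/(1+\kappa)}.$$

At most $n(r-1)(v+1)^{r-2}$ tuples have largest gap $v$. By (6) the resulting series in $v$ converges, and so

$$\Sigma_r\le Cnq+\sum_{u=2}^{r-2}\Sigma_u\Sigma_{r-u}.$$

Since $nq\ge1$, induction gives $\Sigma_r\le C(nq)^{r/2}$. For $r=2\lceil p\rceil$ we have $E(\sum U_i)^r\le r!\,\Sigma_r$. Thus $w^l(g^{(l)}(y)-Eg^{(l)}(y))$ has $L^r$ norm at most $C(nq)^{-1/2}\le Cw^s$.

Finally, apply $\sup_I|\Psi|\le w^{-1}\int_I|\Psi|+\int_I|\Psi'|$ to $\Psi=w^l(g^{(l)}-Eg^{(l)})$ for $l\le\ell$, and use Minkowski's inequality. ∎

**Proof of Lemma 3.** The reductions to two points and to two mixtures are standard (Tsybakov 2009), and the use of (9) for adaptation follows Brown and Low (1996). The work lies in constructing the densities. In this proof, constants depend only on $(j,m,s)$.

*Step 1: from functions to models.* Fix a $C^\infty$ function $\zeta$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. We use three terms.

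- A $C^\infty$ function $F$ is *admissible* if $\|\zeta F\|_s\le C$.
- An admissible $F$ is a *well at* $\vartheta\in[-1/2,1/2]$ if $F^{(l)}(\vartheta)=0$ for $1\le l<j$, and $F(y)-F(\vartheta)\ge c|y-\vartheta|^m$ on $S$.
- A *perturbation* is a function $w^sG((\cdot-y_0)/w)$, where $|y_0|\le1/2$ and $G$ is $C^\infty$, supported in $[-2,2]$, with $\|G\|_s\le C$.

For $w\le1/4$, a perturbation is supported in $S$ and has bounded $\|\cdot\|_s$ norm.

Fix a compactly supported $C^\infty$ density $\varphi\le1$ equal to $1/10$ on $[-4,4]$, and a $C^\infty$ density $\psi$ supported in $[3,4]$. For admissible $F$ put

$$f_F=\varphi-\rho\,\zeta F+\rho\,\psi\int\zeta F.$$

For a small constant $\rho>0$, this is a density bounded by $1$ and at least $1/20$ on $[-4,4]$. On $S$ it equals $1/10-\rho F$. So if $F$ is a well at $\vartheta$, then $f_F$ satisfies (A5) and (A6) with $\theta=\vartheta$, for large $L$ and small $c_0$.

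Let $F_0$ be admissible and let $F-F_0$ be a perturbation. Define $P_F$ as the i.i.d. model with $X\sim\mu$ and

$$f^{x'}=f_{F_0}+\omega(x')(f_F-f_{F_0}),\qquad\omega(x')=\big(1-w^{-s}d(x,x')^b\big)_+.$$

Then $f^x=f_F$, and

$$f_F-f_{F_0}=-\rho w^sG((\cdot-y_0)/w)+\rho w^{s+1}\psi\int G.\tag{12}$$

This is $O(w^s)$, so (A4) holds. Independence and the bound $f^{x'}\le1$ give (A2) and (A3) for $L\ge4$. Hence $P_F\in\mathcal P(j,m)$ whenever $F$ is a well.

Let $P_0=P_{F_0}$ and $\mathcal L_F=dP_F/dP_0$. For two such functions $F$ and $\tilde F$,

$$E_0\mathcal L_F\mathcal L_{\tilde F}=\Big(1+\int\omega^2d\mu\int_{-4}^4\frac{(f_F-f_{F_0})(f_{\tilde F}-f_{F_0})}{f_{F_0}}\Big)^n.$$

Since $\int\omega^2d\mu\le\phi(w^{s/b})$, (12) gives

$$E_0\mathcal L_F^2\le e^{C\Delta_n(w)},\qquad E_0\mathcal L_F\mathcal L_{\tilde F}\le e^{Cw\Delta_n(w)}\ \text{ if }(F-F_0)(\tilde F-F_0)\equiv0.\tag{13}$$

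For (i), it therefore suffices to find two wells, at points at least $w^\gamma$ apart, that differ by a perturbation.

*Step 2: the case $m<s$.* Put $\varepsilon=w^\gamma$. Here $\gamma>1$, so $\varepsilon\le w/2$ for small $w$. We shall find polynomials $Q_0,Q_1$ of degree $r$ with bounded coefficients, and points $u_0,u_1\in[-1,1]$ at least $1$ apart, such that:

(a) $Q_i$ vanishes to order at least $j$ at $u_i$, and $\varepsilon^rQ_i(y/\varepsilon)\ge c|y-\varepsilon u_i|^m$ on $S$;

(b) for some $k$, $Q_1-Q_0$ has degree at most $k$ and coefficients $O(w^{s-k}\varepsilon^{k-r})$.

Given these, set

$$F_0(y)=\varepsilon^rQ_0(y/\varepsilon),\qquad F(y)=F_0(y)+\zeta(y/w)\,\varepsilon^r(Q_1-Q_0)(y/\varepsilon).$$

The polynomial $F_0$ has bounded coefficients and is a well at $\varepsilon u_0$. By (b) and $\varepsilon\le w$, the polynomial $u\mapsto w^{-s}\varepsilon^r(Q_1-Q_0)(wu/\varepsilon)$ has bounded coefficients. So $F-F_0$ is a perturbation.

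For $|y|\le w$ we have $F(y)=\varepsilon^rQ_1(y/\varepsilon)$. For $|y|\ge w$, $F(y)$ is a convex combination of the two values $\varepsilon^rQ_i(y/\varepsilon)$, and $|y-\varepsilon u_0|\ge|y-\varepsilon u_1|/3$. By (a), $F$ is a well at $\varepsilon u_1$. It remains to choose the polynomials.

*If $m<2j$,* take $r=M$, $k=2j-M-1$, $u_0=-1$, $u_1=1$ and

$$Q_i(u)=\int_{u_i}^u(u-v)^k(v^2-1)^{M-j}\,dv.$$

The degree of $Q_i$ is $k+1+2(M-j)=M$. Its zero at $u_i$ has order $k+1+M-j=j$. Since $k$ is odd and $M-j$ is even, $Q_i>0$ at every other point. Hence $Q_i(u)\ge c|u-u_i|^M$ on $\mathbb R$, which gives (a) because $M\le m$. The difference

$$Q_1(u)-Q_0(u)=-\int_{-1}^1(u-v)^k(v^2-1)^{M-j}\,dv$$

has degree $k$. By (11), $w^{s-k}\varepsilon^{k-M}=1$, so (b) holds.

*If $m\ge2j$,* take $r=2j$, $k=1$, $u_0=-1$, $u_1=1$. Let $R$ be the unique polynomial of degree below $2j$ such that $(u+1)^j$ divides $R(u)$ and $(u-1)^j$ divides $R(u)-u$. Uniqueness gives $R(-u)=R(u)-u$. For a small constant $\eta_0>0$, put $\eta=\eta_0\varepsilon^{m-2j}$ and

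$$Q_0(u)=(u^2-1)^j+\eta R(u),\qquad Q_1(u)=Q_0(-u)=Q_0(u)-\eta u.$$

Then (b) holds, since $w^{s-1}\varepsilon^{1-2j}=\varepsilon^{m-2j}$. By symmetry it is enough to check (a) for $Q_0$, which vanishes to order at least $j$ at $-1$.

Fix a neighbourhood $U\subset(0,2)$ of $1$ on which $R\ge1/2$. If $y/\varepsilon\in U$, then

$$\varepsilon^{2j}Q_0(y/\varepsilon)\ge\eta_0\varepsilon^m/2\ge c|y+\varepsilon|^m.$$

Outside $U$ we have $|R(u)|\le C(u^2-1)^j$ and $(u^2-1)^j\ge c|u+1|^{2j}$. So $Q_0(u)\ge c|u+1|^{2j}$ there if $\eta_0$ is small. As $2j\le m$, (a) follows.

*For the last assertion of (i),* take instead $r=m$, $k=1$, $u_0=0$, $u_1=1$ and

$$Q_0(u)=u^m,\qquad Q_1(u)=u^m-mu+m-1.$$

The strictly convex polynomial $Q_1$ has a double zero at $1$, so $Q_1(u)\ge c|u-1|^m$. Conditions (a) and (b) hold with $j=2$. Since $F_0(y)=y^m$, we have $P_0\in\mathcal P(m,m)$.

*Step 3: the case $m\ge s$.* Here $\gamma=s/m$. Put $\varepsilon=2w^\gamma$ and

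$$F_*(y)=|y|^m\big(1-\zeta(y/\varepsilon)\big).$$

This function is $C^\infty$ and vanishes on $[-\varepsilon,\varepsilon]$. It is admissible: $\zeta(y)|y|^m$ has finite $\|\cdot\|_s$ norm, and by scaling the norm of $\zeta(y/\varepsilon)|y|^m$ is $O(\varepsilon^{m-s})$.

Let $\chi(u)=\zeta(2u)(1-u^j)$. For each odd multiple $z$ of $w$ with $|z|\le\varepsilon-w$, put

$$F_z(y)=F_*(y)-w^s\chi((y-z)/w).$$

We check that $F_z$ is a well at $z$. Its derivatives of orders $1,\dots,j-1$ vanish there. If $|y-z|\le w$, then

$$F_z(y)-F_z(z)\ge w^s|(y-z)/w|^j\ge|y-z|^m.$$

Otherwise $F_z(y)-F_z(z)=(\varepsilon/2)^m+F_*(y)$. This is at least $c|y-z|^m$, as one sees by treating $|y|\le2\varepsilon$ and $|y|>2\varepsilon$ separately.

If $m=s$, the wells $F_{-w}$ and $F_w$ differ by a perturbation. This completes (i).

If $m>s$, take $F_0=F_*$ and the two families indexed by $w^\gamma\le\pm z\le\varepsilon-w$. Each has at least $cw^{s/m-1}$ members, and distinct perturbations have product zero. Expanding the square of the average likelihood ratio and using (13) proves (ii). ∎

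**Proof of Lemma 4.** The median of blocks goes back to Nemirovsky and Yudin (1983); see Lovas and Tukora (2026) for its use under $\alpha$-mixing.

For large $n$ we have $n'\ge n/(4N)$ and $N\le2(ps+1)\log(1/(2\bar w_n))$. Also

$$\Delta_n(w)\ge(A_0/2)^{2s+1}\log(1/(2\bar w_n)).$$

Hence $\Delta_{n'}(w)\ge1$, and Lemma 2 applies to each block.

Fix an interval $I$ of length $w$. Let $J_u$ be the indicator that $\xi(I)>\tau$ on block $u$. By Chebyshev's inequality, $EJ_u\le1/16$. If the asserted bound fails somewhere on $I$, then $\sum_uJ_u>N/2$. For independent indicators this event has probability at most $2^N16^{-N/2}=2^{-N}\le w^{ps+1}$.

Replace $J_N,J_{N-1},\dots,J_1$ in turn by independent copies. Step $u$ changes the probability by the covariance of $J_u$ with a function of $J_1,\dots,J_{u-1}$ bounded by $1$. By (5), the total change is at most $4N\alpha(n')$.

Now $\Delta_{n'}(w)\ge1$ implies $n'\ge w^{-(2s+1)}$, and (6) implies $a>2p$. Thus $N\alpha(n')\le Cw^{ps+1}$. A union bound over $O(1/w)$ intervals covering $S$ finishes the proof. ∎
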